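# Total Sparsity Can Identify Large Bilinear Binding Models from Five Protein Views, but Not from Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieval models for virtual screening score protein-molecule pairs by inner products. Li, Tian and Zhang proved that such a bilinear score leaves the latent concepts unidentified, however sparse its interaction mask is. Their theory has one protein view, and their architecture has two. We determine how far this impossibility extends when views are added. We assume scalar concepts that are known in number and recoverable from each view, and log-linear binder-only selection. We prove three results:

(i) With $m\le3$ protein views and more than $m$ molecule concepts, some mixing of these concepts preserves the data distribution and every mask.

(ii) For $m=1,2,3,4$, minimizing the total number of interactions identifies the molecule concepts only if there are at most $1,2,3,6$ of them, respectively. These bounds are attained.

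(iii) For $m=5$ and every even number $K\ge12$ of molecule concepts, the same criterion identifies all concepts on an explicit support with $4K$ interactions, for almost all positive weights. Competing concepts may be arbitrary nonlinear functions of the observations.

Among connected bipartite graphs of views, every sufficiently large model admits a mask-preserving mixing exactly when the graph is a Dynkin diagram.

## 1 Introduction

Virtual screening ranks a large library of molecules against a protein target. Retrieval methods make this affordable by encoding the two sides separately and comparing them with an inner product. Before the coordinates of these encodings are read as binding concepts, one should know whether the data determine them.

Li, Tian and Zhang [1] study this question in their work on CausalBind. They model binding as a selected collider with score $\sum_{ij}\mathcal M_{ij}\phi(c_i^M,c_j^P)$. Their Theorem 1 shows that, for $\phi(x,y)=xy$, concepts can be mixed without changing the data or the mask. Their Theorem 2 identifies the concepts from a sparse antichain mask, but it requires a non-bilinear $\phi$ and assumes that competitors are affine transforms of the truth. It does not cover the inner product that they implement.

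Related guarantees fall into three groups. The first uses nonlinear pairwise potentials [2]. The second isolates the factors shared by subsets of views [3]. The third minimizes cross-modal sparsity [4, 5]; on a general graph of modalities, [5] assumes that the true representation is the strict minimizer. We know of no earlier result that determines how many views this uniqueness requires for a bilinear score. App. A1 gives further context.

The CausalBind architecture suggests a way to keep the inner product. It matches one set of molecule concepts against two protein views, pocket and sequence, through two masks. A mixing must then be compatible with both masks. This leads to our question: *how many protein views are needed before sparsity can identify a large bilinear model?* The answer is five.

Our contributions are as follows. (i) We extend the impossibility theorem of [1] to three protein views and classify the models that sparsity identifies with at most four. (ii) We construct arbitrarily large identifiable models with five. (iii) We determine the graphs of views to which the impossibility theorem extends. The table gives the largest number of molecule concepts in an identifiable model with one molecule view.

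| Protein views | 1 | 2 | 3 | 4 | 5 or more |
|---|---|---|---|---|---|
| Support known | 1 | 2 | 3 | unbounded | unbounded |
| Total number of interactions minimized | 1 | 2 | 3 | 6 | unbounded |

## 2 Theoretical Analysis: Bilinear Binding across Views

Section 2.1 extends the selection model of [1] to several views. Section 2.2 states the results, beginning with non-identifiability.

### 2.1 Causal Model: One Collider, Several Views

A *view graph* $G$ is a finite, connected, simple bipartite graph. Each edge $uv$, called a *branch*, joins a molecule view $u$ to a protein view $v$. View $v$ has an observation $x^v$ and concepts $\mathbf c^v\in\mathbb R^{K_v}$. The binding score is
$$S=\sum_{uv}(\mathbf c^u)^\top M_{uv}\,\mathbf c^v,\qquad M_{uv}\in\mathbb R^{K_u\times K_v}.$$
Every view has at least one nonzero mask. We observe the law $p^{\mathcal D}$ of all observations given the binding event $B=1$. Write $\|M\|_0$ for the total number of nonzero mask entries.

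The *$m$-view model* has one molecule view, indexed by $0$, with $K$ concepts. Its protein views $1,\dots,m$ have masks $M_1,\dots,M_m$. The *footprint* of molecule concept $i$ is
$$A_i=\{a:\text{row }i\text{ of }M_a\text{ is nonzero}\}.$$

**Definition 1 (Identifiability).** A *competitor* is a model satisfying the assumptions below, with the same graph, dimensions and $p^{\mathcal D}$. It *mixes* view $v$ unless, after a permutation, each $\tilde c^v_i$ is almost surely an invertible function of $c_i^v$.

1. A model is *identifiable by sparsity* if no competitor with $\|\widetilde M\|_0\le\|M\|_0$ mixes any view.
2. It is *identifiable given the support* if no competitor with the same mask supports mixes any view.

**Assumption 1 (Concept recoverability).** Each $\mathbf c^v$ is a measurable function of $x^v$.

**Assumption 2 (Prior independence).** Before selection, the molecule views are jointly independent of the protein views.

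**Assumption 3 (Coverage).** Before selection, the observations have a positive density with respect to a product measure over the views. Each $\mathbf c^v$ has a Lebesgue density.

**Assumption 4 (Log-linear selection).** $P(B=1\mid x)=\kappa e^{S}$ for a constant $\kappa>0$.

These are multi-view versions of the assumptions in [1], and they hold throughout. Views on the same side may be dependent. Any masks can be realized, for example with bounded concepts and small $\kappa$.

We allow signed masks, whereas [1] uses nonnegative ones. All our identifiable examples are nonnegative. Every negative result except Theorem 4(c) also holds when both the truth and its competitors must be nonnegative.

### 2.2 Identifiability Results

**Theorem 1 (Non-identifiability with known masks).** *In the $m$-view model:*

*(a) If $m\le3$ and $K>m$, some competitor with $\widetilde M=M$ mixes the molecule view.*

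*(b) For any $m$, if all views have the same number $K\ge2$ of concepts, some competitor with $\widetilde M=M$ mixes a view.*

**Remark 1.** The case $m=1$ is Theorem 1 of [1]. Applying that theorem to each branch is not enough for $m\ge2$, because the branches must use the same mixing of molecule concepts. The proof is in App. A2.4.

**Theorem 2 (Classification with at most four protein views).** *Let $m\le4$.*

*(a) If $K>\binom m{\lfloor m/2\rfloor}$, some competitor with $\|\widetilde M\|_0\le\|M\|_0$ mixes the molecule view.*

*(b) The $m$-view model is identifiable by sparsity if and only if both conditions below hold.*

- *2.i (One-to-one interactions) Every mask has exactly one nonzero entry per column and at most one per row.*
- *2.ii (Antichain of footprints) $A_i\not\subseteq A_j$ for all $i\ne j$.*

**Remark 2.** The bound is attained by using all footprints of size $\lceil m/2\rceil$. With at most four views, the model is not identifiable by sparsity if even one protein concept interacts with two molecule concepts. The proof is in App. A2.5.

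**Theorem 3 (Component-wise identifiability with five protein views).** *Let $n\ge6$ and $K=2n$. Let $\Lambda=\operatorname{diag}(\lambda_0,\dots,\lambda_{n-1})$, and let $C$ be the cyclic shift $Ce_s=e_{s+1}$, with indices modulo $n$. Consider the $2n\times n$ masks*
$$M_1=\begin{bmatrix}I\\0\end{bmatrix},\quad M_2=\begin{bmatrix}0\\I\end{bmatrix},\quad M_3=\begin{bmatrix}I\\I\end{bmatrix},\quad M_4=\begin{bmatrix}I\\\Lambda\end{bmatrix},\quad M_5=\begin{bmatrix}I\\wC\end{bmatrix}.\tag{1}$$
*If $\lambda_0,\dots,\lambda_{n-1},w$ are positive and algebraically independent over $\mathbb Q$, the model is identifiable by sparsity. The same holds for almost every positive weighting of this support.*

**Remark 3.** The proof recovers each concept up to an affine map and the support up to permutations. This is the conclusion of Theorem 2 of [1], obtained here with a bilinear score and without assuming affine competitors. By our Theorem 2, five cannot be replaced by four for any masks with this $K$. The proof is in App. A2.6.

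The last theorem treats other architectures. The *Dynkin diagrams* are the trees $A_k,D_k,E_6,E_7,E_8$. The *Euclidean trees* are $\widetilde D_k,\widetilde E_6,\widetilde E_7,\widetilde E_8$. The $m$-view graphs for $m=1,2,3,4$ are $A_2,A_3,D_4,\widetilde D_4$.

**Theorem 4 (General view graphs).**

*(a) If $G$ is Dynkin, there is $N(G)$ such that every model with $\sum_vK_v>N(G)$ has a competitor with $\widetilde M=M$ that mixes a view.*

*(b) If $G$ is not Dynkin, there are models with all $K_v$ arbitrarily large that are identifiable given the support.*

*(c) If $G$ is a Euclidean tree and signed competitors are allowed, there is $N(G)$ such that no model with $\sum_vK_v>N(G)$ is identifiable by sparsity.*

*(d) If $G$ has a cycle or a vertex of degree at least five, there are models with all $K_v$ arbitrarily large that are identifiable by sparsity.*

**Remark 4.** Parts (a) and (b) cover every view graph. The sparsity question is settled whenever each molecule view is paired with each protein view. It remains open for trees of maximum degree at most four that are neither Dynkin nor Euclidean. The proof is in App. A2.7.

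**Consequences for implementation.** CausalBind uses two protein views and a common concept budget $K\ge64$. By Theorem 1, either choice alone prevents component-wise identification. The same mixings act on vector-valued tokens, since their score has the form $\operatorname{tr}(\mathbf C_0^\top M_a\mathbf C_a)$.

The obstruction at four views comes from equally sparse explanations, and unequal branch penalties can separate them.

**Proposition 1.** *Take $M_1,\dots,M_4$ from (1), with distinct positive $\lambda_s\ne1$, and let $\omega>1$. No competitor mixes a view if its value of*
$$\omega\big(\|\widetilde M_1\|_0+\|\widetilde M_2\|_0\big)+\|\widetilde M_3\|_0+\|\widetilde M_4\|_0$$
*is at most the true value.*

## 3 Conclusion

With one molecule view, the bilinear impossibility theorem of [1] persists through three protein views. At four, known supports can identify large models, but minimizing the total number of interactions cannot. At five, this criterion identifies suitable models of unbounded size. An inner-product score is therefore compatible with component-wise identifiability, given enough views and suitable masks.

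# Appendix

## A1 Extended Related Work

**Sparsity and variability.** The component-wise proof in [1] follows [6, 7]. It needs a family of matrices that spans all matrices on the true support, whereas a bilinear branch supplies only one matrix. The main theorem of [2] requires nonvanishing third derivatives of the potential, which also excludes $\phi(x,y)=xy$.

**Multiple views.** Yao et al. [3] identify blocks of factors by intersecting views. The sufficiency direction of Theorem 2(b) is a linear instance of that idea. The necessity direction shows that, through four views, sparsity identifies only models of this kind. Theorem 3 goes beyond them, since the column spaces of its masks intersect pairwise in zero. Theorems 2–4 also show when the bilinear counterpart of the strict-minimizer assumption in [5] can hold.

**Quiver representations.** Classifying systems of three, four and five subspaces is a problem of finite, tame and wild type, respectively [9, 11]. Theorems 1 and 4(a, b) are applications of this classical theory. Representation type alone does not decide whether a sparsest basis is unique: cycles and Euclidean trees are both tame, yet Theorem 4 separates them. Sparse bases are constructed in [13–15], and Ringel [14] observes that tree bases are usually not unique. Lemma 3 below refines his construction in [13] to produce two bases with different branch counts.

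**Tangent spaces.** The proof of Theorem 3 places the rank-one terms of a competitor in a tangent space of the true family. This strategy comes from generic uniqueness proofs for tensor decompositions [16].

## A2 Theoretical Framework: Changes of Basis and Identifiability

### A2.1 Reduction to Linear Algebra

A square matrix is *monomial* if it has exactly one nonzero entry in each row and column. For $g=(g_v)\in\prod_v\mathrm{GL}(K_v)$, put
$$(g\cdot M)_{uv}=g_uM_{uv}g_v^{-1}.$$
We call $g\cdot M$ a *presentation* of $M$, and call $g$ monomial if every $g_v$ is. An *endomorphism* of $M$ is a tuple $\xi$ with $\xi_uM_{uv}=M_{uv}\xi_v$ on every branch.

The *support graph* has the concepts as vertices and the nonzero entries as edges. A diagonal $g$ can make all entries on a spanning forest equal to $1$.

**Lemma 1.** *(a) For every $g$ there is a competitor with masks $g\cdot M$. It mixes view $v$ exactly when $g_v$ is not monomial.*

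*(b) Suppose every $g$ with $g\cdot M=M$ is monomial. Then all endomorphisms of $M$ are diagonal. Moreover, every competitor has the masks and, up to additive constants, the concepts of a competitor in (a).*

*Proof.* (a) Put $\tilde{\mathbf c}^u=g_u^{-\top}\mathbf c^u$ for molecule views and $\tilde{\mathbf c}^v=g_v\mathbf c^v$ for protein views. The score is unchanged. Since the concepts have a density, a linear form is a function of one coordinate only if it is a multiple of that coordinate.

(b) For an endomorphism $\xi$ and small $\epsilon\ne0$, the tuple $I+\epsilon\xi$ fixes $M$. It is monomial only if $\xi$ is diagonal.

Next, the masks at a protein view $v$ have no common kernel vector $y\neq0$. Otherwise $K_v\ge2$, because one of these masks is nonzero. Setting $\xi_v=y\beta^\top$ for a suitable $\beta$, and all other components to zero, would give a non-diagonal endomorphism. Likewise, the masks at a molecule view have no common left kernel vector.

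The rest is the usual linear identifiability argument [8]. By Bayes' rule, $S-\widetilde S$ is almost everywhere a function of the molecule views plus a function of the protein views. Take a difference in $x^u$ and a difference in $x^v$, holding the other views fixed. This gives
$$(\Delta\mathbf c^u)^\top M_{uv}\,\Delta\mathbf c^v=(\Delta\tilde{\mathbf c}^u)^\top\widetilde M_{uv}\,\Delta\tilde{\mathbf c}^v\tag{2}$$
almost everywhere. By Fubini's theorem, we can fix typical reference observations and $K_v$ typical values of $x^v$ whose differences $\Delta\mathbf c^v$ form a basis. Then $M_{uv}^\top\mathbf c^u$ is an affine function of $\tilde{\mathbf c}^u$.

Combining the branches at $u$ shows that $\mathbf c^u$ is an affine function of $\tilde{\mathbf c}^u$. This map is invertible because $\mathbf c^u$ has a density. Protein views are symmetric, and (2) then determines the masks. ∎

Thus a model is identifiable, in either sense, exactly when every $g$ for which $g\cdot M$ meets the constraint is monomial.

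### A2.2 Background on Quiver Representations

Orient each branch from its protein view to its molecule view. A tuple of masks is then a real representation of this quiver, and its presentations are the representations isomorphic to it. We now allow spaces of dimension zero.

For representations $X,Y$, the kernel and cokernel of
$$\xi\longmapsto(\xi_uX_{uv}-Y_{uv}\xi_v)_{uv}\tag{3}$$
are $\operatorname{Hom}(X,Y)$ and $\operatorname{Ext}(X,Y)$. The difference of their dimensions is bilinear in the dimension vectors. For $X=Y$ with dimensions $(k_v)$, it is
$$q(X)=\sum_vk_v^2-\sum_{uv}k_uk_v.$$

Write $|X|=\sum_vk_v$. We call $X$ *thin* if all $k_v\le1$, and a *brick* if it is nonzero and its only endomorphisms are scalars. A brick has $q\le1$, and it is *exceptional* if $q=1$. Two representations are *orthogonal* if there is no nonzero homomorphism in either direction.

Every presentation of a brick has a connected support graph, hence at least $|X|-1$ nonzero entries. A presentation attaining this bound is a *tree presentation*. It can be rescaled to have entries $0$ and $1$.

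We use the following published facts, which hold over $\mathbb R$.

**F1** [9, 10]. A Dynkin quiver has finitely many indecomposable representations up to isomorphism. Every nonnegative integer vector with $q=1$ is the dimension vector of an exceptional one.

**F2** [10]. A connected simple graph that is not Dynkin contains a cycle or a Euclidean tree. On a Euclidean tree, $q\ge0$, and the integer zeros of $q$ are the multiples of a positive vector $\delta$. Some leaf $\ell$ has $\delta_\ell=1$, its neighbor has dimension $2$ in $\delta$, and deleting $\ell$ leaves a Dynkin diagram.

**F3** [10, 13]. An exceptional representation of a quiver without oriented cycles is determined up to isomorphism by its dimension vector, and it has a tree presentation. Parallel arrows are allowed.

**F4** (Schofield induction [12, 13]). If $X$ is exceptional and $|X|>1$, there is an exact sequence $0\to Y^a\to X\to Z^b\to0$. Here $a,b\ge1$, the representations $Y,Z$ are exceptional and orthogonal, and $\operatorname{Ext}(Y,Z)=0$.

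### A2.3 Toy Case: Two Molecule Concepts

Let $K=2$ and give each protein view one concept. Each mask spans a line in the plane, and a molecule basis chooses two axes. A view costs one interaction if its line is an axis, and two otherwise. The model is a brick exactly when there are at least three distinct lines.

**Case (a): Four views, three distinct lines.** The minimum cost is $5$. It is attained by choosing the repeated line together with either of the others. Both choices are tree presentations.

**Case (b): Four distinct lines.** Any two of them attain the minimum cost $6$. If the chosen lines are adjacent in angular order, the other two lie in the same pair of opposite quadrants. Sign changes then make all masks nonnegative. There are four such choices.

**Case (c): Five views.** Three lines with multiplicities $2,2,1$ give a unique optimal pair of axes.

### A2.4 Theorem 1: Non-Identifiability with Known Masks

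In the $m$-view model, let $U_a\subseteq\mathbb R^K$ be the column space of $M_a$.

**Lemma 2.** *Suppose no competitor with $\widetilde M=M$ mixes the molecule view. Then $M$ has a presentation with $g_0=I$ and at most $\|M\|_0$ nonzero entries that, apart from zero columns, is a direct sum of pairwise orthogonal bricks with injective masks. It is nonnegative if $M$ is.*

*Proof.* Let $\mathcal A=\{\xi_0:\xi_0U_a\subseteq U_a\text{ for all }a\}$. Each element extends to an endomorphism $\xi$ by solving $M_a\xi_a=\xi_0M_a$. Applying Lemma 1(a) to $I+\epsilon\xi$ shows that $\xi_0$ is diagonal.

Hence $\mathcal A$ is the algebra of diagonal matrices that are constant on the blocks of some partition of $[K]$. The block projections preserve each $U_a$. Split every column of $M_a$ into its restrictions to the blocks, choose a basis of $U_a$ among these pieces, and pad with zero columns. The new matrix has the same shape and column space as $M_a$, so it equals $M_ag_a^{-1}$ for some $g_a$. It has no more nonzero entries.

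Each block now carries a representation with injective masks. A homomorphism between two blocks is determined by its molecule component, which belongs to $\mathcal A$. So the blocks are pairwise orthogonal bricks. ∎

A block with one molecule concept is determined by its footprint. There is a nonzero homomorphism from the block with footprint $A$ to the block with footprint $A'$ exactly when $A\subseteq A'$. If all blocks are singletons, their footprints therefore form an antichain, and Sperner's theorem gives
$$K\le\binom m{\lfloor m/2\rfloor}.\tag{4}$$

**Full proof of Theorem 1.** (a) Suppose there is no such competitor, and apply Lemma 2. A block of dimensions $(k;k_1,\dots,k_m)$ satisfies
$$1\ge q=\Big(1-\frac m4\Big)k^2+\sum_{a=1}^m\Big(k_a-\frac k2\Big)^2.$$
So either $k=1$, or $m=3$ and the block consists of three distinct lines in a plane.

Any two such planar blocks are isomorphic. A singleton with footprint of size at most one maps nontrivially into a planar block. A planar block maps onto a singleton with footprint of size at least two, by a quotient that kills the line outside the footprint, if there is one. By orthogonality, a planar block must be the only block, so $K=2\le m$. Otherwise (4) gives $K\le m$. Both contradict $K>m$.

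(b) Suppose there is no such competitor. The proof of Lemma 1(b) shows that every $M_a$ is injective, hence invertible. Then any non-monomial $g_0$, with $g_a=M_a^{-1}g_0M_a$, fixes $M$. This is a contradiction. ∎

### A2.5 Theorem 2: Classification with at Most Four Views

**Proof sketch.** With four views, every brick has $q=0$ or $q=1$. In both cases, a brick with at least two molecule concepts has two different optimal molecule bases. Only singleton blocks remain.

The *count vector* of a presentation lists its number of nonzero entries on each branch.

**Lemma 3.** *If $G$ is a tree, every exceptional representation $X$ that is not thin has two tree presentations with different count vectors.*

*Proof.* We use induction on $|X|$. Take $Y,Z,a,b$ from F4, and let $r=\dim\operatorname{Ext}(Z,Y)$. Then
$$1=q(X)=a^2+b^2-rab,\tag{5}$$
so $r\ge1$. Choose tree presentations of $Y$ and $Z$. Choose matrix units $E_1,\dots,E_r$, each on a single branch, whose classes form a basis of $\operatorname{Ext}(Z,Y)$. For some $a\times b$ matrices $W_j$,
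$$X\cong\begin{bmatrix}I_a\otimes Y&\sum_jW_j\otimes E_j\\0&I_b\otimes Z\end{bmatrix}.\tag{6}$$

Regard $W=(W_j)$ as a representation of the quiver with two vertices and $r$ parallel arrows. Its endomorphisms give endomorphisms of $X$, so it is a brick. It is exceptional by (5). Replacing $W$ by an isomorphic representation preserves (6). By F3, we may therefore use one fixed tree presentation of $W$ for all the choices above.

Presentation (6) then has
$$a(|Y|-1)+b(|Z|-1)+(a+b-1)=|X|-1$$
nonzero entries, so it is a tree presentation.

*Case 1: $Y$ or $Z$ is not thin.* Order the branches, and select the $E_j$ greedily in that order. The subspace of $\operatorname{Ext}(Z,Y)$ spanned by an initial set of branches does not depend on the presentations. Hence the branch containing $E_j$ does not depend on them either. Changing the count vector of $Y$ or $Z$, by induction, now changes that of (6).

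*Case 2: both are thin.* They are supported on subtrees, and we take their nonzero entries to be $1$. If the subtrees were disjoint, at most one branch would join them. Then $r=1$, and (5) would give $a=b=1$, making $X$ thin. So they meet in a nonempty subtree $H$.

For $\operatorname{Ext}(Z,Y)$, the domain of (3) is $\mathbb R^H$. Its target has a coordinate for each branch $uv$ with $Y_u\neq0$ and $Z_v\ne0$. Since $G$ is a tree, each such branch has an endpoint in $H$. On branches inside $H$ the map is $\xi_u-\xi_v$. On the remaining *boundary* branches it is $\xi_u$ or $-\xi_v$, according to the endpoint in $H$.

Since $H$ is a tree, we can clear all coordinates inside $H$, and doing so determines $\xi$ up to a constant. The cokernel is thus spanned by the boundary units, with one relation whose coefficients are all $\pm1$. There are $r+1$ boundary units $E_0,\dots,E_r$, on distinct branches, and any $r$ of them form a basis. Choose $j$ with $W_j\ne0$. Replacing $E_j$ by $E_0$ in (6) changes the count vector. ∎

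**Lemma 4.** *On a Euclidean tree, there are pairwise orthogonal bricks $X_\lambda$, $\lambda\ne0$, of dimension $\delta$. They have a common support, consisting of a spanning tree with entries $1$ and one further entry $\lambda$. Every brick with $q=0$ has dimension $\delta$.*

*Proof.* Take $\ell$ from F2. Since $q(\delta-e_\ell)=1$, F1 and F3 give an exceptional representation $Y$ of this dimension, in a tree presentation with entries $0$ and $1$. Attach $\ell$ by the row or column $(1,\lambda)$ to obtain $X_\lambda$. A homomorphism $X_\lambda\to X_\mu$ is scalar on $Y$. The branch at $\ell$ forces it to be scalar if $\lambda=\mu$, and zero otherwise.

For $\lambda\ne\mu$, the map (3) is injective between spaces of equal dimension, so it is onto. Let $h\ge2$, and let $X^1,\dots,X^h$ range over representations of dimension $\delta$. At $g=I$ and distinct $X_{\lambda_i}$, the map
$$(g,X^1,\dots,X^h)\mapsto g\cdot(X^1\oplus\dots\oplus X^h)$$
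has surjective derivative: $g$ supplies the off-diagonal blocks, and the $X^i$ supply the diagonal ones. The decomposable representations of dimension $h\delta$ therefore contain an open ball. The bricks form a Zariski-open set disjoint from this ball, so there are none. ∎

**Full proof of Theorem 2.** Suppose no competitor with at most $\|M\|_0$ nonzero entries mixes the molecule view. Apply Lemma 2, and regard each block as a representation of $\widetilde D_4$, adding zero spaces if $m<4$. Consider a block $X$ with at least two molecule concepts.

If $q(X)=0$, Lemma 4 gives it dimensions $(2;1,1,1,1)$. Cases (a) and (b) of App. A2.3 give two nonnegative sparsest presentations with different molecule axes.

If $q(X)=1$, Lemma 3 gives two tree presentations with different count vectors, and both can be made nonnegative. Their molecule axes differ. Otherwise we could choose the sparser mask on each branch separately, and obtain fewer than $|X|-1$ nonzero entries.

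In either case, one of the two presentations has molecule axes different from the original ones. Substituting it for the block contradicts our supposition. Hence all blocks are singletons, every $U_a$ is a coordinate subspace, and 2.ii holds. Inequality (4) proves (a).

Now suppose the model is identifiable by sparsity. Its masks are injective, by the proof of Lemma 1(b). Replacing the columns of $M_a$ by the coordinate basis of $U_a$ does not increase the count. This change must be monomial, which gives 2.i.

Conversely, assume 2.i and 2.ii, and let $\widetilde M=g\cdot M$ satisfy $\|\widetilde M\|_0\le\|M\|_0$. Since $\|M\|_0=\sum_a\operatorname{rank}M_a$, the masks $\widetilde M_a$ also satisfy 2.i. So each $g_0U_a$ is a coordinate subspace. By 2.ii,
$$\bigcap_{a\in A_i}U_a=\mathbb Re_i.$$
Thus $g_0$ is monomial. The identity $g_0M_a=\widetilde M_ag_a$ then makes each $g_a$ monomial. ∎

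### A2.6 Theorem 3: Identifiability with Five Views

**Proof sketch.** The true model has $n+1$ independent parameters after rescaling. A competitor with no more interactions has at most that many, so each of its interactions must be tangent to the true family. No tangent direction moves only the first column space by a rank-one perturbation. This forces that column space, and by symmetry the second, to be coordinate subspaces for the competitor.

**Full proof.** Let $\widetilde M=g\cdot M$ have at most $8n$ nonzero entries.

**Step 1: The tangent space.** Let $\mathcal T$ be the linear space of tuples
$$N_a=\dot M_a+\xi_0M_a-M_a\xi_a,\qquad a=1,\dots,5.$$
Here $\xi$ is arbitrary, and $\dot M$ is the variation of (1) caused by a diagonal $\dot\Lambda$ and a scalar $\dot w$. Write
$$\xi_0=\begin{bmatrix}P&R'\\R&Q\end{bmatrix}.$$
Suppose $N_2=\dots=N_5=0$. Multiply the five defining equations on the left by $[0\ \ I]$, $[I\ \ 0]$, $[-I\ \ I]$, $[-\Lambda\ \ I]$ and $[-wC\ \ I]$, respectively. These matrices annihilate the corresponding masks, so
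$$R=[0\ \ I]N_1,\qquad R'=0,\qquad P=Q+R,\tag{7}$$
$$\dot\Lambda+R+Q\Lambda-\Lambda P=0,\qquad \dot wC+R+w(QC-CP)=0.\tag{8}$$

If also $N_1=0$, then $R=0$ and $P=Q$. The first equation in (8) gives $\dot\Lambda=0$ and shows that $P$ is diagonal. Multiplying the second by $C^{-1}$ and taking traces gives $\dot w=0$. Then $P$ commutes with $C$, so it is scalar. Since the masks are injective, we have shown that
$$N=0\quad\Longrightarrow\quad\dot\Lambda=0,\ \ \dot w=0,\ \ \xi\text{ is scalar}.\tag{9}$$
In particular, $M$ is a brick.

**Step 2: Every interaction of the competitor is tangent.** Let $z_k$ be column $k$ of $g_0^{-1}$, and let $f_{aj}^\top$ be row $j$ of $g_a$. We claim that if $(\widetilde M_a)_{kj}\ne0$, then the tuple with $z_kf_{aj}^\top$ on branch $a$ and zero elsewhere belongs to $\mathcal T$.

The support graph of $\widetilde M$ is connected and has $7n$ vertices. Rescale so that the entries on a spanning tree equal $1$. Call the remaining nonzero entries $y_1,\dots,y_b$, where $b\le n+1$.

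Let $F\subset\mathbb R$ be the field generated by the $\lambda_s$, by $w$, and by the entries of $g$. For a derivation $D:F\to\mathbb R$, the product rule gives
$$g_0^{-1}(D\widetilde M_a)g_a=DM_a+\xi_0M_a-M_a\xi_a,\qquad \xi_v=g_v^{-1}Dg_v.\tag{10}$$
The right side defines an element of $\mathcal T$.

These derivations form a real vector space. The linear map $D\mapsto(D\lambda_0,\dots,D\lambda_{n-1},Dw)$ is onto $\mathbb R^{n+1}$, because derivations in characteristic zero can take prescribed values on algebraically independent elements. By (9) and (10), its kernel contains the kernel of $D\mapsto(Dy_1,\dots,Dy_b)$. The latter map therefore has rank at least $n+1$, so it is onto.

Choosing $Dy$ to be a unit vector in (10) proves the claim for entries outside the spanning tree. For a tree entry, delete its edge from the tree, and let $\eta$ be the diagonal projection onto the concepts on one side. The tuple $(\eta_0\widetilde M_a-\widetilde M_a\eta_a)_a$ is $\pm1$ at this entry. Its other nonzero entries lie among the positions of $y_1,\dots,y_b$. Transforming it by $g^{-1}$ gives an element of $\mathcal T$, and subtracting the non-tree terms proves the claim.

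**Step 3: A rank-one tangent cannot move the first view.** Let $(\widetilde M_1)_{kj}\ne0$. By Step 2, equations (7) and (8) hold with
$$R=pf^\top,\qquad p=[0\ \ I]z_k,\qquad f=f_{1j}\ne0.$$
We show that $p=0$. For $s\ne t$, equation (7) and the first equation in (8) give
$$Q_{st}=\frac{\lambda_s-1}{\lambda_t-\lambda_s}\,p_sf_t,\qquad P_{st}=\frac{\lambda_t-1}{\lambda_t-\lambda_s}\,p_sf_t.$$
Entry $(s,t-1)$ of the second equation in (8) reads $R_{s,t-1}+wQ_{st}-wP_{s-1,t-1}=0$. Hence, for all $s\ne t$,
$$\frac{\lambda_s-1}{\lambda_t-\lambda_s}\,p_sf_t=\left(\frac{\lambda_{t-1}-1}{\lambda_{t-1}-\lambda_{s-1}}\,p_{s-1}-\frac{p_s}{w}\right)f_{t-1}.\tag{11}$$

Suppose $p\ne0$. Equation (11) has two immediate consequences:

- If $p_s=0\ne p_{s-1}$, then $f$ is supported on $\{s-1\}$.
- If $f_{t-1}=0\ne f_t$, then $p$ is supported on $\{t\}$.

So if either vector has a zero entry, both are supported on one common index $r$. Taking $(s,t)=(r,r+1)$ in (11) then gives $0=-p_rf_r/w$, a contradiction. Thus neither vector has a zero entry.

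Let
$$F_0=\mathbb Q\big(w,\lambda_0,\lambda_1,\lambda_2,\ p_0/p_1,\ p_2/p_1\big).$$
For $3\le t\le n-1$, divide (11) with $s=1$ by (11) with $s=2$. Both sides of both equations are nonzero, and the entries of $f$ cancel. We obtain
$$\frac{\lambda_t-\lambda_2}{\lambda_t-\lambda_1}\in F_0(\lambda_{t-1}).$$
Since $\lambda_1\ne\lambda_2$, this gives $\lambda_t\in F_0(\lambda_{t-1})$. By induction, $F_0$ contains $w$ and all the $\lambda_t$. These are $n+1\ge7$ algebraically independent numbers, while $F_0$ has six generators. This contradiction proves $p=0$, that is, $z_k\in U_1$.

The vectors $z_k$ indexed by the nonzero rows of $\widetilde M_1$ span a space containing $U_1$. As they all lie in $U_1$, they form a basis of it.

**Step 4: The second view.** Exchange the two halves of $\mathbb R^{2n}$, exchange views 1 and 2, and reverse the cyclic order of the indices. After monomial changes of the protein bases, the model again has the form (1), with reciprocal weights. These are still algebraically independent. Steps 1–3 therefore show that $U_2$ is also spanned by some of the $z_k$.

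**Step 5: Conclusion.** After a permutation, $g_0=\operatorname{diag}(h,h')$. The masks $\widetilde M_a$ consist of two zero blocks and eight invertible $n\times n$ blocks. They have at most $8n$ nonzero entries, so all eight blocks are monomial.

Views 3 and 4 show that $h'h^{-1}$ and $h'\Lambda h^{-1}$ are monomial. Hence so is $h\Lambda h^{-1}$. A monomial matrix whose eigenvalues are all positive is diagonal, because a cycle of length at least two gives a block of trace zero. Since the $\lambda_s$ are distinct, $h$ is monomial. The eight blocks then show that $h'$ and all $g_a$ are monomial. Lemma 1 gives identifiability.

Finally, any positive weighting of the support can be rescaled to the form (1). The resulting map to $(\lambda,w)$ is linear and onto in logarithmic coordinates. Almost every weighting therefore gives algebraically independent values. ∎

**Proof of Proposition 1.** Let $\widetilde M=g\cdot M$. Any two of $U_1,\dots,U_4$ span $\mathbb R^{2n}$, so each row is zero in at most one $\widetilde M_a$. Thus $\|\widetilde M\|_0\ge6n$. Also $\|\widetilde M_1\|_0,\|\widetilde M_2\|_0\ge n$, by rank.

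The truth attains all three bounds, so a presentation with no larger weighted count attains them too. Then $g_0U_1$ and $g_0U_2$ are coordinate subspaces. Step 5 applies with six blocks, and Lemma 1 finishes the proof. ∎

### A2.7 Theorem 4: General View Graphs

Suppose no competitor with $\widetilde M=M$ mixes a view. By Lemma 1(b), all endomorphisms are diagonal. The components of the support graph are then pairwise orthogonal bricks, and in particular pairwise non-isomorphic.

**Proof of (a).** By F1, there are finitely many possible components. Each occurs at most once, which bounds $\sum_vK_v$.

**Proof of (c).** It suffices to show that the components $X$ of models identifiable by sparsity fall into finitely many isomorphism classes. All presentations of such an $X$ with at most $\|X\|_0$ nonzero entries are monomial transforms of $X$, so they have the same count vector.

There are finitely many thin bricks. By Lemmas 3 and 4, every other such component has dimension $\delta$. Those with tree support also form finitely many classes, since their entries can be rescaled to $0$ and $1$. So assume $\|X\|_0\ge|X|$, and let $Y$ be the restriction of $X$ to $G-\ell$.

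If $Y$ is a brick, it is exceptional and not thin. Lemma 3 gives two presentations of $Y$ with $|X|-2$ nonzero entries and different count vectors. Attaching $\ell$ adds at most two entries to each. This contradicts the first paragraph.

Otherwise $\dim\operatorname{End}(Y)\ge2$, and F1 leaves finitely many choices of $Y$. Let $z\in\mathbb R^2$ be the nonzero mask at $\ell$, transposing all masks if it is a row. Any $\xi\in\operatorname{End}(Y)$ with $\xi z=0$ extends by zero to an endomorphism of the brick $X$, so $\xi=0$. Hence $\xi\mapsto\xi z$ is a bijection onto $\mathbb R^2$.

If $z'$ defines another brick over $Y$, then $z'=\xi z$ and $z=\xi'z'$ for some $\xi,\xi'$. Injectivity gives $\xi'\xi=I$, so the two bricks are isomorphic. Each $Y$ thus contributes at most one class.

**Extension from a subgraph.** For (b) and (d), it suffices to construct a model on a connected subgraph. Attach the remaining views one at a time by identity masks, and put zero masks on unused branches.

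In any presentation, an attached mask is invertible, so it has at least as many nonzero entries as the identity. Under either constraint in Definition 1, the restriction to the subgraph therefore meets the same constraint, and $g$ is monomial there. The attached masks must then be monomial, and so must the remaining $g_v$.

**Proof of (d).** At a vertex of degree at least five, use Theorem 3, transposed if that vertex is a protein view.

On a cycle, use $n\times n$ identity masks on all branches but one. On that branch use a diagonal $\Lambda$ with distinct positive entries. Every mask of a presentation with no more nonzero entries is monomial. Multiplying masks and inverse masks around the cycle shows that $g_v\Lambda^{\pm1}g_v^{-1}$ is monomial for each $v$. As in Step 5, $g_v$ is monomial.

**Proof of (b).** By F2 and (d), we may assume that $G$ is a Euclidean tree. Take $M=\bigoplus_iX_{\lambda_i}$ from Lemma 4, with distinct positive $\lambda_i$. A presentation with the same support can be rescaled to $\bigoplus_jX_{\mu_j}$. Block $(j,i)$ of the isomorphism is scalar, and it vanishes unless $\mu_j=\lambda_i$. Each block row therefore has at most one nonzero block, so the isomorphism is monomial. ∎

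## A3 Limitations

The results concern population distributions and exact interaction counts. They give no finite-sample guarantee, and the positive results do not cover the $L_1$ penalty used in training. Theorem 3 treats one explicit family of supports, whose individual masks do not satisfy the antichain condition of [1]. It shows that the threshold of five views is attained, without characterizing all identifiable five-view models. The trees described in Remark 4 remain open.
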